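# Universal Tree Estimators for Learning Theory: One Estimator for All Norms $L_q$, $2\le q\le\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with bounded responses and an arbitrary unknown marginal measure $\rho_X$. Binev, Cohen, Dahmen, DeVore and Temlyakov constructed a piecewise constant tree estimator which adapts to unknown smoothness in $L_2(\rho_X)$, up to a logarithmic factor. We construct an estimator which is also universal with respect to the norm. It satisfies an oracle inequality over all finite subtrees of a fixed master tree, simultaneously in all $L_q(\rho_X)$, $2\le q\le\infty$, with a constant independent of $q$ and $\rho_X$. The case $q=2$ gives the earlier convergence rate without its logarithm and without its auxiliary smoothness assumption. These bounds follow from one estimate for the part of the error exceeding a tolerance $t$. For the uniform marginal, we show that the variance term of this estimate is sharp for every $t$ and every partition whose cells are not too small, when the partition is known only up to symmetries of the tree. The estimator is computed in polynomially many operations.

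**Keywords:** distribution-free learning theory, nonparametric regression, adaptive partitions, oracle inequalities, simultaneous adaptation

## 1. Introduction

Let $X\subset\mathbb R^d$ be a bounded domain, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from an unknown probability measure $\rho$ on $X\times\mathbb R$. We wish to estimate $f_\rho(x)=E(y\mid x)$. We assume $|y|\le M$ for a known $M$, and rescale so that
$$|y|\le1 .$$
No condition is placed on the marginal $\rho_X$. We write $\|\cdot\|_q$ for the norm of $L_q(\rho_X)$.

Binev et al. (2005, Theorem 3) select a partition by thresholding in a tree and then fit piecewise constants. Given $\beta,\gamma>0$, their estimator satisfies
$$\mathrm{Prob}\Big\{\|f_\rho-f_{\mathbf z}\|_2\ge \tilde c\Big(\frac{\log m}{m}\Big)^{\frac{s}{2s+1}}\Big\}\le Cm^{-\beta}\qquad\text{if } f_\rho\in\mathcal A^\gamma\cap\mathcal B^s. \tag{1}$$
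Here $\mathcal B^s$ and $\mathcal A^\gamma$ are classes associated with adaptive and uniform refinement, and $s$ need not be known.

This result concerns a single norm. Stronger norms are needed to exclude large errors on small sets. They are also needed when the estimator is used under another measure $\mu$, since
$$\|g\|_{L_2(\mu)}^2\le\|d\mu/d\rho_X\|_{q/(q-2)}\,\|g\|_q^2 .$$
The relevant $q$ may be unknown when the estimator is built, and different values of $q$ call for different partitions.

Later work on trees has mostly kept the quadratic loss. The approach behind (1) was extended to piecewise polynomials by Binev et al. (2007) and to manifolds by Liao et al. (2021), under conditions on the marginal. Chatterjee and Goswami (2021) and Xu et al. (2026) give oracle inequalities, with logarithmic factors, for richer families of trees. It is also well understood, in related models, that penalties proportional to the model dimension can avoid the logarithm for quadratic and Hellinger losses (Birgé, 2006; Akakpo, 2012). We therefore do not regard the case $q=2$ alone as our contribution.

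For other norms there are the comparison methods of Lepski et al. (1997) and Goldenshluger and Lepski (2011). Lacour et al. (2025) develop $\ell_q$ model selection in the sequence model. Their penalty depends on $q$, and for $q>2$ their bound loses a logarithm on large collections of models. The closest predecessor of this paper is Schmidt-Hieber (2013). By truncating large wavelet coefficients, he obtains one estimator which is rate optimal for all $1\le q\le\infty$ on Hölder balls in Gaussian white noise. Blanchard et al. (2019) adapt simultaneously in a scale of Hilbert norms. We know of no oracle inequality over trees which holds in all $L_q(\rho_X)$, $q\ge 2$, at once for an arbitrary marginal.

We prove such an inequality. Our estimator has the following properties.

(i) It depends only on the master tree and a confidence parameter. The constant in its oracle inequality is the same for all $2\le q\le\infty$.

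(ii) For $q=2$ it improves (1). The logarithm and the assumption $f_\rho\in\mathcal A^\gamma$ disappear, and the failure probability gains the factor $\exp(-m^{1/(2s+1)})$.

(iii) For each finite $q\ge2$ it attains the best distribution-free rate on the tree approximation classes of $L_q(\rho_X)$.

(iv) For the uniform marginal, the underlying estimate is sharp for each individual shape of partition whose cells are not too small.

There are limitations. We treat only piecewise constants. For $q<2$ we obtain only what follows from $\|\cdot\|_q\le\|\cdot\|_2$. The estimator is more expensive than thresholding, and its constants are not optimized.

Section 2 describes the algorithm and states the results. Sections 3 and 4 prove the oracle inequality, Section 5 derives the rates, and Section 6 proves the lower bound.

## 2. The Strategy and the Main Results

We introduce the variance term in §2.1 and treat a single tolerance in §2.2. The universal algorithm is given in §2.3 and its cost in §2.4. Unless stated otherwise, $C$ denotes constants depending only on the number $a$ below.

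### 2.1 Trees and Adaptive Approximation

As in Binev et al. (2005), we fix $a\ge2$ and a master tree $\mathcal T$ with root $X$, in which every cell is partitioned into $a$ Borel children. The level of a cell $I$ is $|I|$, with $|X|=0$.

A *tree* is a finite set $T\subset\mathcal T$ which contains $X$ and is closed under taking parents. Its *outer leaves* are the cells outside $T$ whose parent is in $T$. They form a partition $\Lambda(T)$ with at most $a\#T$ cells. By a *partition* we mean $\{X\}$ or some $\Lambda(T)$, and $\Lambda_j$ is the partition into cells of level $j$. The cells of a partition $\Lambda$ and their ancestors form a tree $T_\Lambda$, with $\#T_\Lambda\le2\#\Lambda$.

Let $\rho_I=\rho_X(I)$, and let $c_I$ be the mean of $f_\rho$ on $I$. Let $n_I$ be the number of $x_i\in I$, and let $\hat c_I$ be the mean of the corresponding $y_i$. Undefined means are set to $0$. Put $Q_Tf_\rho(x)=c_I$, where $I$ is the deepest cell of $T$ containing $x$. Thus $Q_{T_\Lambda}$ is the orthogonal projection $P_\Lambda$ onto the piecewise constants on $\Lambda$.

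We use two families of priors, each with a constant $R$.

- $f\in\mathcal B^s_q$ if for each $N\ge1$ some partition with at most $N$ cells gives $\|f-P_\Lambda f\|_q\le RN^{-s}$.
- $f\in\mathcal A^s_p$ if $\|f-P_{\Lambda_j}f\|_p\le Ra^{-js}$ for all $j\ge0$.

The classes in (1) satisfy $\mathcal A^\gamma=\mathcal A_2^\gamma$ and $\mathcal B^s\subset\mathcal B^s_2$ (Binev et al., 2005, §2.1).

Fix an integer $u\ge1$, the confidence parameter. We attach above the root a *stem*, which is a chain of $u$ copies of $X$ at levels $-u,\dots,-1$. A *node* is a cell or an element of the stem. For a node or set of nodes $A$, let $[A]$ consist of $A$ and all its ancestors. A *skeleton* is a finite, possibly empty, set $S$ of nodes with $S=[S]$.

For a tree $T$ and $J\in[T]$ define $\sigma_J\in(0,\infty]$ by
$$\sigma_J^2:=\max\Big\{\frac{|I|-|J|+1}{m\rho_I}:\ I\in T,\ J\in[I]\Big\}.$$
The numerator is the cost of locating $I$ once $J$ is known. For $t\ge0$ put
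$$S_t(T):=\{J\in[T]:\sigma_J>t\},\qquad N_t(T):=\#S_t(T).$$
Then $S_t(T)$ is a skeleton, and
$$\#([I]\setminus S_t(T))\le m\rho_It^2,\qquad I\in T. \tag{2}$$
The variance term in $L_q$ is
$$V_q(T):=\Big(\frac1m\sum_{J\in[T]}\min(1,\sigma_J)^{q-2}\Big)^{1/q},$$
with $V_\infty$ defined as the limit. At the endpoints,
$$V_2(T)^2=\frac{\#T+u}{m},\qquad V_\infty(T)^2=\min\Big\{1,\ \max_{I\in T}\frac{|I|+u+1}{m\rho_I}\Big\}.$$
Finally, for a given $w\ge0$, we set
$$E_t(T):=m\big\|(|f_\rho-Q_Tf_\rho|-t)_+\big\|_2^2+N_t(T)+w .$$
This quantity is nonincreasing in $t$.

### 2.2 Selection at a Fixed Tolerance

We work with bounded arrays $\varphi=(\varphi_I)_{I\in\mathcal T}$, such as $c$ and $\hat c$, and operate on them entrywise. For a tree $T$ let $\varphi^T_I:=\varphi_{I'}$, where $I'$ is the deepest cell of $[I]\cap T$. We say that $\varphi$ is *stopped at* $T$ if $\varphi=\varphi^T$.

Put $\varphi^*(x):=\sup_{I\ni x}|\varphi_I|$. For a measure $\mu$ and $\tau\ge0$ let
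$$\|\varphi\|_\mu:=\|\varphi^*\|_{L_2(\mu)},\qquad d^\mu_\tau(\varphi,\psi):=\big\|(|\varphi-\psi|-\tau)_+\big\|_\mu .$$
We repeatedly use the triangle inequality $d^\mu_{\tau+\tau'}(\varphi,\psi)\le d^\mu_\tau(\varphi,\varphi')+d^\mu_{\tau'}(\varphi',\psi)$. The relevant measures are
$$n:=\sum_i\delta_{x_i},\qquad \nu:=m\rho_X,\qquad \omega:=n+\nu,$$
and we write $\nu_I,\omega_I$ for the masses of $I$. We fix
$$C_0:=384a,\qquad \kappa:=\sqrt{8C_0},\qquad\lambda:=256C_0 .$$

Let $\sqrt{u/m}\le t\le1/(2\kappa)$. To each skeleton $S$ we associate
$$T_t(S):=\{I\in\mathcal T:\ \#([I]\setminus S)\le4n_It^2\},\qquad F^S:=\hat c^{\,T_t(S)} .$$
The set $T_t(S)$ is a tree; it contains $X$ because $u+1\le4mt^2$. It may be much larger than $S$, but we penalize only $S$:
$$\Gamma_t(S):=\lambda\#S+\max_{S'\supset S}\Big\{d^n_{10\kappa t}(F^{S'},F^S)^2-\lambda\#(S'\setminus S)\Big\}.$$
The maximum runs over skeletons. Let $\hat S_t$ minimize $\Gamma_t$, with ties broken in a fixed order, and put $F_t:=F^{\hat S_t}$. Both extrema are attained, since the squared distances are at most $4m$. The form of $\Gamma_t$ follows Goldenshluger and Lepski (2011). The family $T_t(S)$ and its penalty are specific to our problem.

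**Proposition 1.** *For each $w\ge0$ there is an event $\Omega_w$ of probability at least $1-e^{-u-w}$ on which, for all trees $T$ and all $\sqrt{u/m}\le t\le1/(2\kappa)$,*
$$d^n_{15\kappa t}(F_t,c^T)^2+\#\hat S_t\le CE_t(T).$$

### 2.3 An Algorithm Which Is Universal in the Norm

Let $\Pi_\tau$ denote truncation to $[-\tau,\tau]$. Put $t_k:=2^k\sqrt{u/m}$ and $\tau_k:=30\kappa t_k$. If $t_0>1/(2\kappa)$ we set $f_{\mathbf z}:=0$. Otherwise let $K$ be the largest index with $t_K\le1/(2\kappa)$, and proceed as follows.

(i) Compute $F_k:=F_{t_k}$ and $\hat S_k:=\hat S_{t_k}$ for $0\le k\le K$.

(ii) Compute the nonincreasing sequence $\Delta_k\ge0$ given by
$$\Delta_k^2:=\max_{k\le i\le j\le K}\big\{d^n_{\tau_j}(F_i,F_j)^2+\#\hat S_i\big\}.$$

(iii) Set $k_0:=0$. Let $k_{j+1}$ be the first $k$ with $\Delta_k<\Delta_{k_j}/2$, as long as there is one. Call the last index $k_\ell$.

(iv) Form
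$$F:=F_{k_\ell}+\sum_{j=1}^{\ell}\Pi_{\tau_{k_j}}\big(F_{k_{j-1}}-F_{k_j}\big),$$
and let $f_{\mathbf z}(x):=\Pi_1(F_I)$ for any sufficiently deep cell $I\ni x$.

Steps (iii) and (iv) are modelled on the fundamental lemma of real interpolation theory (Bergh and Löfström, 1976; Brudnyi and Krugljak, 1991). Our main result is the following.

**Theorem 2.** *Let $\rho$ be any measure with $|y|\le1$, and let $w\ge0$. With probability at least $1-e^{-u-w}$, for all trees $T$ and all $t\ge0$,*
$$\big\|(|f_\rho-f_{\mathbf z}|-Ct)_+\big\|_2^2\le C\Big(\big\|(|f_\rho-Q_Tf_\rho|-t)_+\big\|_2^2+\frac{N_t(T)+w}{m}\Big), \tag{3}$$
*and for all $2\le q<\infty$,*
$$\|f_\rho-f_{\mathbf z}\|_q\le C\Big(\|f_\rho-Q_Tf_\rho\|_q+V_q(T)+(w/m)^{1/q}\Big). \tag{4}$$
*In particular, with probability at least $1-e^{-u}$,*
$$\|f_\rho-f_{\mathbf z}\|_q\le C\inf_T\big\{\|f_\rho-Q_Tf_\rho\|_q+V_q(T)\big\}\qquad\text{for all }2\le q\le\infty. \tag{5}$$
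*The constant $C$ depends only on $a$.*

**Corollary 3.** *Let $\beta,s>0$, $m\ge2$ and $u=\lceil\beta\log m\rceil$.*

*(a) Let $\rho_X$ be arbitrary, $2\le q<\infty$ and $f_\rho\in\mathcal B^s_q$. Then*
$$\mathrm{Prob}\big\{\|f_\rho-f_{\mathbf z}\|_q>Cm^{-\frac s{qs+1}}\big\}\le m^{-\beta}\exp\big(-m^{\frac1{qs+1}}\big),\qquad E\|f_\rho-f_{\mathbf z}\|_q^q\le Cm^{-\frac{qs}{qs+1}}.$$
*If all cells are nonempty and $R\ge2$, no estimator improves the order of the last bound uniformly over such $\rho$.*

*(b) Assume $\rho_I\ge c_0a^{-|I|}$ for all $I$, with $c_0>0$. Let $f_\rho\in\mathcal A^s_p$, where $1\le p\le q\le\infty$ and $q\ge2$. Put $r:=(s-1/p)_+$, and read $p/q$ as $0$ if $q=\infty$. With probability at least $1-m^{-\beta}$,*
$$\|f_\rho-f_{\mathbf z}\|_q\le C\begin{cases}m^{-\frac{s}{2s+1}},& q<p(2s+1),\\[2pt] \big(\frac{\log m}{m}\big)^{\frac{r+(s-r)p/q}{2r+1}},& q>p(2s+1)\ \text{ or }\ q=\infty.\end{cases}$$
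*The constants in this corollary depend only on $a,\beta,s,p,q,R,c_0$.*

Part (a) with $q=2$ is the announced improvement of (1). Part (b) illustrates that $V_q$ produces logarithms in the expected places. For $s>1/p$ its rates are the classical minimax rates for Besov balls (Donoho et al., 1995).

We turn to the sharpness of (3). An *automorphism* $\pi$ is a bijection of $\mathcal T$ preserving the parent relation. Let $N_t^\circ(\Lambda)$ be the number of nodes of $S_t(T_\Lambda)$ outside the stem.

**Theorem 4.** *Assume $\rho_I=a^{-|I|}$ for all $I$. Let $t\ge0$, and let $\Lambda$ be a partition with $m\rho_I\ge|I|+1$ for $I\in\Lambda$. For every estimator $\tilde f$ there are an automorphism $\pi$ and a measure $\rho$, with this marginal and $|y|\le 1$, such that $f_\rho$ is piecewise constant on $\pi\Lambda$ and*
$$E\big\|(|f_\rho-\tilde f|-c_*t)_+\big\|_2^2\ge c_*\frac{N^\circ_t(\Lambda)}m .$$
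*Here $c_*>0$ is an absolute constant.*

On the same class, (3) with $u=1$, integrated in $w$, gives the upper bound $C(N_t^\circ(\Lambda)+1)/m$ at tolerance $Ct$. The estimator $f_{\mathbf z}$ achieves this without knowing $\Lambda$ or $t$.

### 2.4 Remarks on Computation

The outer leaves of a skeleton $S$ partition $X$; for $S=\emptyset$ the only one is the top of the stem. If $x$ lies in the outer leaf $J$, then a cell $I\ni x$ belongs to $T_t(S)$ exactly when $|I|-|J|+1\le4n_It^2$. Hence $x_i$ contributes to $d^n_{10\kappa t}(F^{S'},F^S)^2$ a number $e_i(|J|,|J'|)$, where $J,J'$ are the outer leaves of $S,S'$ containing it.

The minimization therefore reduces to two pruning recursions, similar in spirit to those of Sart (2014):
$$W_J(J')=\max\Big\{\sum_{x_i\in J'}e_i(|J|,|J'|),\ \sum_{J''\text{ child of }J'}W_J(J'')-\lambda\Big\},$$
$$U(J)=\min\Big\{W_J(J),\ \lambda+\sum_{J'\text{ child of }J}U(J')\Big\}.$$
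The value of $U$ at the top node is $\min\Gamma_t$. Cells without data contribute zero.

Count the location of a point in a child as one operation. Exploring $D$ levels then costs $O(mD^2)$ operations per tolerance. Only skeletons with at most $8m/\lambda$ nodes matter, so $D=O(m)$ and the total cost is $O(m^3\log m)$.

One may instead cut the master tree at a level $D$. The proofs then apply unchanged to all trees $T$ of depth at most $D$. For $D,u=O(\log m)$ the cost is $O(m\log^3m)$. Under the hypothesis of (1), the depth $D=\lceil(2\gamma)^{-1}\log_am\rceil$ preserves Corollary 3(a) for $q=2$, because cutting a partition at this level adds $O(1/m)$ to its squared error. Recomputing whenever $m$ doubles gives an on-line version with amortized cost $O(\log^3m)$ per sample.

## 3. Proof of the Result at a Fixed Tolerance

We measure the noise in a cell by
$$\xi_I:=\frac{n_I\hat c_I-\nu_Ic_I}{\omega_I},\qquad\eta_I:=\frac{n_I-\nu_I}{\omega_I},\qquad\zeta_I:=\max(|\xi_I|,|\eta_I|)\le1,$$
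all three being $0$ if $\omega_I=0$. We have $\hat c_I-c_I=2\xi_I-\eta_I(\hat c_I+c_I)$ and $\min(n_I,\nu_I)=\omega_I(1-|\eta_I|)/2$. Therefore
$$|\hat c_I-c_I|\le4\zeta_I,\qquad\text{and}\qquad\omega_I\le4\min(n_I,\nu_I)\ \text{ if }\zeta_I\le\tfrac12. \tag{6}$$
The next lemma is the only probabilistic step in the proof of Theorem 2.

**Lemma 5.** *Let $\Omega_w$ be the event that $\|\zeta^T\|_\omega^2\le C_0(\#[T]+w)$ for all trees $T$. Then $\mathrm{Prob}(\Omega_w)\ge1-e^{-u-w}$.*

*Proof.* For a cell $I$, let $H_I$ consist of $0$ and the functions $\pm\theta\chi_I(x)$ and $\pm\theta y\chi_I(x)$, where $\theta=2^{-j}$, $j\ge1$, and $\theta^2(1+\nu_I)>1/64$. Write $\theta(h)$ for the coefficient of $h\in H_I$, with $\theta(0)=0$, and put
$$Y_I(h):=\sum_ih(x_i,y_i)-mEh-\theta(h)^2\omega_I .$$
We claim that
$$\max_{h\in H_I}Y_I(h)\ge(\omega_I\zeta_I^2-1)/8. \tag{7}$$
If $\zeta_I^2(1+\nu_I)\le1/4$, then (6) gives $\omega_I\zeta_I^2\le1$, and we take $h=0$. Otherwise the dyadic $\theta\in(\zeta_I/4,\zeta_I/2]$ is admissible. One of its four functions gives $Y_I(h)=\omega_I\theta(\zeta_I-\theta)\ge\omega_I\zeta_I^2/8$.

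Fix a partition $\Lambda$ and functions $h_I\in H_I$, $I\in\Lambda$. Their sum $h$ satisfies $|h|\le1/2$, so $Ee^{h-h^2}\le1+Eh\le e^{Eh}$. Also $\sum_ih(x_i,y_i)^2\le\sum_I\theta(h_I)^2n_I$. By independence,
$$E\exp\Big(\sum_{I\in\Lambda}Y_I(h_I)\Big)\le\prod_{I\in\Lambda}e^{-\theta(h_I)^2\nu_I}.$$
Moreover
$$\sum_{h\in H_I}e^{-\theta(h)^2\nu_I}\le1+4e^{1/4}\sum_{i\ge0}e^{-4^{i-3}}<e^3 .$$
Summing over all choices of the $h_I$ and using (7), we obtain
$$E\exp\Big(\frac18\sum_{I\in\Lambda}\omega_I\zeta_I^2\Big)\le e^{4\#\Lambda}.$$

There are at most $2^{aN}$ trees with $N$ cells, and $\sum_{N\ge1}2^{aN}e^{-2aN}<1$. By Markov's inequality, with probability at least $1-e^{-u-w}$ every tree satisfies
$$\sum_{I\in\Lambda(T)}\omega_I\zeta_I^2\le8(6a\#T+u+w).$$
For $J\in T$, the numbers $\xi_J$ and $\eta_J$ are the $\omega$-averages of the $\xi_I$ and $\eta_I$ over the cells $I\in\Lambda(T)$ below $J$. Doob's $L_2$ maximal inequality gives
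$$\|\zeta^T\|_\omega^2\le4\sum_{I\in\Lambda(T)}\omega_I(\xi_I^2+\eta_I^2)\le64(6a\#T+u+w).$$
Since $\#[T]=\#T+u$, the lemma follows. ∎

We work on $\Omega_w$ until the end of Section 4. Say that a skeleton $S$ *covers* a tree $T$ *at tolerance* $t$ if
$$\#([I]\setminus S)\le4\omega_It^2\qquad\text{for all }I\in T.$$
Thus $S$ covers $T_t(S)$, and $S_t(T)$ covers $T$ by (2). The key point is that the noise above the level $\kappa t$ is controlled by $\#S$, however large $T$ is.

**Lemma 6.** *Let $S$ cover $T$ at a tolerance $0<t\le1/(2\kappa)$, and let $B:=\{I\in T:\zeta_I>\kappa t\}$. Then*
$$\|\zeta1_B\|_\omega^2\le2C_0(\#S+w),\qquad\#([B]\setminus S)\le\#S+w. \tag{8}$$
*Moreover, if $\varphi$ is stopped at $T$ and $|\varphi|\le b$, then*
$$\|\varphi\|_\omega^2\le4\min\big(\|\varphi\|_n^2,\|\varphi\|_\nu^2\big)+8C_0b^2(\#S+w). \tag{9}$$

*Proof.* For (8) we may assume $B\ne\emptyset$. Put $Z:=\|\zeta1_B\|^2_\omega$. Let $B'$ be the set of cells of $B$ with no strict descendant in $B$. These cells are disjoint and $[B']=[B]$. Hence
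$$\#([B]\setminus S)\le\sum_{I\in B'}4\omega_It^2\le\frac4{\kappa^2}\sum_{I\in B'}\omega_I\zeta_I^2\le\frac Z{2C_0}.$$
The definition of $\Omega_w$, applied to the tree $[B]\cap\mathcal T$, gives
$$Z\le C_0(\#[B]+w)\le C_0(\#S+w)+Z/2 .$$
Both parts of (8) follow.

Let $G$ be the union of the cells $I\in T$ with $\zeta_I>1/2$. These cells belong to $B$, so $\omega(G)\le4Z$. For $v>0$, the set $\{\varphi^*>v\}$ is a disjoint union of cells of $T$. Each of them either lies in $G$ or satisfies the second inequality of (6). Thus, for $\mu=n$ and for $\mu=\nu$,
$$\omega\{\varphi^*>v\}\le4\mu\{\varphi^*>v\}+8C_0(\#S+w).$$
Integration against $2v\,dv$ over $(0,b)$ gives (9). ∎

*Proof of Proposition 1.* Fix $T$ and $t$, and put $g:=(|f_\rho-Q_Tf_\rho|-t)_+$.

Apply Lemma 6 to $T$ and $S_t(T)$, and let $S:=S_t(T)\cup[B]$. Then $\#S\le2N_t(T)+w$. For $I\in B$ the set $[I]\setminus S$ is empty. For $I\in T\setminus B$ it has at most $\nu_It^2\le4n_It^2$ elements, by (2) and (6). Therefore $T\subset T_t(S)$.

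Let $S'\supset S$ be a skeleton, and put $T':=T_t(S')\supset T$. By (6), and by (8) applied to $S'$ and $T'$,
$$d^\omega_{4\kappa t}(\hat c^{\,T'},c^{T'})^2\le32C_0(\#S'+w).$$
On a cell of positive $\nu$-measure, the entry of $c^{T'}-c^T$ is either zero or the mean of $f_\rho-Q_Tf_\rho$ over that cell or one of its ancestors. The inequalities of Jensen and Doob give $d_t^\nu(c^{T'},c^T)^2\le4m\|g\|_2^2$. By (9) with $b=2$,
$$d_t^\omega(c^{T'},c^T)^2\le16m\|g\|_2^2+32C_0(\#S'+w).$$
Combining the two estimates, we find
$$d^n_{5\kappa t}(F^{S'},c^T)^2\le32m\|g\|_2^2+128C_0(\#S'+w)\qquad\text{for all }S'\supset S. \tag{10}$$

We use (10) for $S'$ and for $S$. Since $\lambda=256C_0$,
$$d^n_{10\kappa t}(F^{S'},F^S)^2\le128m\|g\|_2^2+\lambda(\#S'+\#S+2w).$$
It follows that
$$\lambda\#\hat S_t\le\Gamma_t(\hat S_t)\le\Gamma_t(S)\le128m\|g\|_2^2+\lambda(3\#S+2w)\le CE_t(T).$$
Finally take $S':=S\cup\hat S_t$. Then $\#S'\le CE_t(T)$, and the definition of $\Gamma_t$ gives
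$$d^n_{10\kappa t}(F^{S'},F_t)^2\le\Gamma_t(\hat S_t)+\lambda\#S\le CE_t(T).$$
Together with (10), this proves the proposition. ∎

## 4. Proof of Theorem 2

Fix a tree $T$. We first treat the tolerances $t_k$, $0\le k\le K$, and write $E:=E_{t_k}(T)$.

For $k\le i\le j\le K$ we have
$$d^n_{\tau_j}(F_i,F_j)\le d^n_{15\kappa t_i}(F_i,c^T)+d^n_{15\kappa t_j}(F_j,c^T).$$
Proposition 1 and the monotonicity of $E_t(T)$ thus give $\Delta_k^2\le CE$.

Now let $j$ be the largest index with $k_j\le k$. By construction $\Delta_{k_j}\le2\Delta_k$. Consider the partial sum
$$G:=F_{k_\ell}+\sum_{i>j}\Pi_{\tau_{k_i}}(F_{k_{i-1}}-F_{k_i}).$$
The truncation levels increase geometrically, so
$$|F-G|\le2\tau_k=60\kappa t_k,\qquad|G|\le1+2\tau_K\le31. \tag{11}$$
Without the truncations, $G$ would telescope to $F_{k_j}$. Since $|v-\Pi_\tau v|=(|v|-\tau)_+$,
$$\|G-F_{k_j}\|_n\le\sum_{i>j}d^n_{\tau_{k_i}}(F_{k_{i-1}},F_{k_i})\le\sum_{i\ge j}\Delta_{k_i}\le2\Delta_{k_j}.$$
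We also have $d^n_{\tau_k}(F_{k_j},F_k)\le\Delta_{k_j}$. Another use of Proposition 1 yields
$$d^n_{45\kappa t_k}(G,c^T)^2\le CE. \tag{12}$$

We next pass from $n$ to $\nu$. The array $G-c^T$ is bounded by $32$ and is stopped at the union of $T$ and the trees $T_{t_{k_i}}(\hat S_{k_i})$, $i\ge j$. At tolerance $1/(2\kappa)$ this union is covered by the skeleton
$$S_{t_k}(T)\cup\bigcup_{i\ge j}\hat S_{k_i},$$
whose size is at most $N_{t_k}(T)+\sum_{i\ge j}\Delta_{k_i}^2\le CE$. By (9), the estimate (12) also holds with $\nu$ in place of $n$.

By (11) and $|f_\rho|\le1$, we have almost everywhere
$$(|f_{\mathbf z}-f_\rho|-106\kappa t_k)_+\le\big((|G-c^T|-45\kappa t_k)_+\big)^*+(|f_\rho-Q_Tf_\rho|-t_k)_+ .$$
Consequently
$$m\big\|(|f_{\mathbf z}-f_\rho|-106\kappa t_k)_+\big\|_2^2\le CE_{t_k}(T). \tag{13}$$

For general $t\ge0$ we distinguish three cases.

- If $t>1/(4\kappa)$, the left side of (3) vanishes once $C\ge8\kappa$.
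- If $t_0/2\le t\le1/(4\kappa)$, there is $k\le K$ with $t\le t_k\le2t$, and (3) follows from (13).
- If $t<t_0/2$, then $mt^2<u/4$, and (2) for $I=X$ gives $N_t(T)\ge3u/4$. From (13) with $k=0$ we get
$$m\|f_{\mathbf z}-f_\rho\|_2^2\le C(E_{t_0}(T)+u)\le CE_t(T).$$
In the degenerate case $t_0>1/(2\kappa)$, the same bound follows from $m\le4\kappa^2u$.

This proves (3). The choice $t=0$ gives (4) for $q=2$.

For $2<q<\infty$ we use
$$\int_0^\infty t^{q-3}(v-t)_+^2\,dt=\frac{2v^q}{q(q-1)(q-2)},\qquad\int_0^1t^{q-3}N_t(T)\,dt=\frac{mV_q(T)^q}{q-2}.$$
The left side of (3) vanishes for $t\ge1$. Multiplying (3) by $t^{q-3}$ and integrating over $(0,1)$, we obtain
$$\|f_\rho-f_{\mathbf z}\|_q^q\le C^{q-1}\Big(\|f_\rho-Q_Tf_\rho\|_q^q+\frac{q(q-1)}2\Big(V_q(T)^q+\frac wm\Big)\Big).$$
Since $q(q-1)/2\le2^q$, this gives (4) with a constant independent of $q$. Taking $w=0$, and letting $q\to\infty$ for the endpoint, proves (5). ∎

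## 5. Proof of the Convergence Rates

In this section $\lesssim$ hides constants of the kind allowed in Corollary 3.

**Part (a).** Take $N=\lceil m^{1/(qs+1)}\rceil$ and the corresponding partition $\Lambda$ from the definition of $\mathcal B^s_q$. Then $V_q(T_\Lambda)^q\le(2N+u)/m\lesssim N/m$. By (4), with probability at least $1-m^{-\beta}e^{-w}$,
$$\|f_\rho-f_{\mathbf z}\|_q^q\lesssim m^{-\frac{qs}{qs+1}}+\frac wm .$$
The choice $w=m^{1/(qs+1)}$ gives the first bound, and integration in $w$ gives the second.

For optimality, let $N=a^j$ be the largest power of $a$ not exceeding $m^{1/(qs+1)}$. Give mass $1/m$ to $N-1$ cells of level $j$, and the remaining mass to the last one. Let $y=f(x)$, where $f$ equals independent random signs on the light cells and $0$ on the last cell. Then
$$\|f-P_{\{X\}}f\|_q\le2(N/m)^{1/q}\le2N^{-s},\qquad P_{\Lambda_j}f=f,$$
so $f\in\mathcal B_q^s$ with $R=2$. Each light cell contains no sample with probability at least $1/4$. Every estimator therefore has average risk $E\|f-\tilde f\|_q^q\ge(N-1)/(4m)$.

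**Part (b).** Let $\delta_I$ be the modulus of the difference between $c_I$ and the mean on the parent of $I$. The hypotheses and the bound $\delta_I\le2$ give
$$\Big\|\sum_{|I|=j}\delta_I\chi_I\Big\|_p\lesssim a^{-js},\qquad\delta_I\lesssim a^{-|I|r}. \tag{14}$$
Choose $j_1$ with $a^{j_1(2r+1)}\asymp m/\log m$.

Suppose first that $q=\infty$. For $r=0$ there is nothing to prove. For $r>0$ we use $\Lambda_{j_1}$ in (5). The bias is $\lesssim a^{-j_1r}$ by (14), and $V_\infty\lesssim(a^{j_1}\log m/m)^{1/2}$. Both have the required order.

Now let $q<\infty$. Let $j_0$ be the least integer with $a^{j_0(2s+1)}\ge m$. For $j\ge j_0$ put
$$h_j:=j-j_0+1,\qquad\theta_j:=(h_ja^j/m)^{1/2},\qquad\mu_j:=a^j(\theta_ja^{js})^{-p},$$
$$e_j^q:=a^{-jsp}\min(\theta_j,a^{-jr})^{q-p}.$$
Since $\theta_{j_0}\asymp a^{-j_0s}$, there is a constant $C'$ with $\mu_j\ge a^{j-C'h_j}$.

Mark all cells of level $j_0$, and all cells of level $j>j_0$ with $\delta_I>\theta_j$. By (14), level $j$ has $\lesssim\mu_j$ marked cells. Let $\mathcal J$ be the set of levels with a marked cell. For $j\in\mathcal J$ we have $\mu_j\gtrsim1$, $\theta_j\lesssim a^{-jr}$ and $j\lesssim\log m$. Let $T$ be the smallest tree containing the marked cells.

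The function $f_\rho-Q_Tf_\rho$ is the sum of the increments $\pm\delta_I\chi_I$ over $I\notin T$. These cells are unmarked, so (14) gives
$$\|f_\rho-Q_Tf_\rho\|_q\lesssim\sum_{j>j_0}e_j .$$

Each $J\in[T]$ lies in $[I]$ for a marked cell $I$ whose level $j$ satisfies $\sigma_J^2\lesssim(j-|J|+1)a^j/m$. Counting ancestors level by level,
$$V_q(T)^q\lesssim\frac1m\sum_{j\in\mathcal J}\Big(\frac{a^j}m\Big)^{q/2-1}\sum_{i=-u}^j\min(\mu_j,a^{i_+})(j-i+1)^{q/2-1}.$$
In the inner sum, the terms with $i\ge j-C'h_j$ contribute $\lesssim\mu_jh_j^{q/2}$. So do the terms with $0\le i<j-C'h_j$, by geometric decay. The stem contributes $\lesssim(\log m)^{q/2}$. This too is $\lesssim\mu_jh_j^{q/2}$, because either $C'h_j\ge j_0/2$ or $\mu_j\ge a^{j_0/2}$. Hence
$$V_q(T)^q\lesssim\sum_{j\in\mathcal J}\mu_ja^{-j}\theta_j^q\lesssim\sum_{j\in\mathcal J}e_j^q,$$
and (5) bounds the error by a multiple of $\sum_{j\ge j_0}e_j$.

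If $q<p(2s+1)$, the bound $e_j^q\le a^{-jsp}\theta_j^{q-p}$ decays geometrically from $j_0$, up to a power of $h_j$. The sum is then $\lesssim a^{-j_0s}$.

If $q>p(2s+1)$, we use $\theta_j^2\lesssim a^j\log m/m$ for $j\le j_1$, and the bound $a^{-jr}$ for $j>j_1$. The resulting bounds on $e_j$ increase geometrically up to $j_1$ and decrease geometrically afterwards. The sum is $\lesssim a^{-j_1(r+(s-r)p/q)}$, as claimed. ∎

## 6. Sharpness of the Variance Term

We prove Theorem 4. Put $\varepsilon:=10^{-5}$ and $\delta:=10^{-4}$. We use responses $y\in\{-1,1\}$. For regression functions $f,g$ bounded by $1/2$, comparison with the $\chi^2$ divergence shows that the Kullback divergence between the laws of the samples is at most $\frac43m\|f-g\|_2^2$.

We may assume that $S:=S_t(T_\Lambda)\cap\mathcal T$ is nonempty. Call a cell of a tree *terminal* if it has no child in that tree. For each terminal cell $J$ of $S$ choose $I\in\Lambda$ with $J\in[I]$ and
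$$|I|-|J|+1>\nu_It^2 .$$
This is possible because the inequality holds for some cell of $T_\Lambda$ and persists for its descendants.

Let $L$ be the number of chosen cells, and let $T'$ be the smallest tree containing them. Then $W:=\#T'\ge N^\circ_t(\Lambda)$. Assign each $J\in T'$ to one chosen cell $I$ with $J\in[I]$, and let $v_I$ be the number of cells assigned to $I$. The whole path from a terminal cell of $S$ to its chosen cell is assigned to that cell. Hence
$$\sum_Iv_I=W,\qquad\nu_It^2<v_I\le|I|+1\le\nu_I .$$
The heights $\theta_I:=\delta\sqrt{v_I/\nu_I}$ thus satisfy $\delta t\le\theta_I\le\delta$.

**Case 1: $L\ge\varepsilon W$.** At least $L/2$ chosen cells have $v_I\le2/\varepsilon$. Consider the functions $\sum\pm\theta_I\chi_I$ over these cells, with uniformly random signs.

Changing one sign gives divergence at most $32\delta^2/(3\varepsilon)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Every real number is at distance at least $\theta_I$ from one of $\pm\theta_I$. So at tolerance $\delta t/2$ each cell contributes at least $\rho_I\theta_I^2/16\ge\delta^2/(16m)$ to the average risk. The total is at least $\delta^2\varepsilon W/(32m)$.

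**Case 2: $L<\varepsilon W$.** We hide the positions of the cells, using $f_\pi:=\sum_I\theta_I\chi_{\pi I}$. Note that $m\|f_\pi\|_2^2=\delta^2W$ and $W>10^5$.

A tree $U\subset T'$ has at most $L$ terminal cells and is determined by them. There are therefore at most $(e/\varepsilon)^{\varepsilon W}$ such trees. Also, at least $\#U-2L$ cells of $U$ have exactly one child in $U$. Exchanging this child with a sibling, at an arbitrary subset of these cells, produces distinct trees. The orbit of $U$ under automorphisms thus has at least $2^{\#U-2L}$ elements.

Fix $\pi'$, and let $\pi$ be uniform among the automorphisms of $\mathcal T$ cut at the depth of $T'$. Each $\pi U$ is uniform on its orbit. A union bound over pairs of subtrees of $T'$ and $\pi'T'$ gives
$$\mathrm{Prob}\{\#(\pi T'\cap\pi'T')\ge W/100\}\le(e/\varepsilon)^{2\varepsilon W}\,2^{-(1/100-2\varepsilon)W}\le e^{-W/200}.$$
Take a maximal family $\mathcal F$ of automorphisms such that $\#(\pi T'\cap\pi'T')<W/100$ for distinct members. By maximality, $\#\mathcal F\ge e^{W/200}$.

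Let $\pi\ne\pi'$ belong to $\mathcal F$, and put $U:=\pi T'\cap\pi'T'$. If $\pi I\in U$, then the images of all cells assigned to $I$ are in $U$. Hence $\sum_{\pi I\in U}v_I<W/100$, and the same holds for $\pi'$.

Let $A$ be the union of the cells $\pi I\notin U$, with $I$ chosen. Suppose $I'$ is chosen and $\pi'I'$ meets such a cell $\pi I$. Then $\pi'I'$ is a strict ancestor of $\pi I$, since otherwise $\pi I$ would belong to $\pi'T'$. In particular $\pi'I'\in U$. It follows that
$$m\|f_\pi\chi_A\|_2^2\ge0.99\,\delta^2W,\qquad m\|f_{\pi'}\chi_A\|_2^2\le0.01\,\delta^2W.$$
Since $f_\pi\ge\delta t$ on $A$,
$$\big\|(|f_\pi-f_{\pi'}|-\delta t/2)_+\big\|_2\ge\tfrac12\|f_\pi\chi_A\|_2-\|f_{\pi'}\chi_A\|_2\ge\tfrac\delta3\sqrt{W/m}.$$
Consequently, for any function $\tilde f$, at most one $\pi\in\mathcal F$ satisfies
$$\big\|(|f_\pi-\tilde f|-\delta t/4)_+\big\|_2<\tfrac\delta6\sqrt{W/m}. \tag{15}$$

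Each sample law has divergence at most $\frac43\delta^2W$ from the law with $f=0$. By Fano's inequality (see Tsybakov, 2009), there is $\pi\in\mathcal F$ under which (15) fails with probability at least
$$1-\frac{\frac43\delta^2W+\log2}{W/200}\ge\frac12 .$$
The risk at tolerance $\delta t/4$ is then at least $\delta^2W/(72m)$.

In both cases the theorem holds with $c_*=\delta^2\varepsilon/32$. ∎
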